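# A Sharp Moment Threshold for Partial-Correlation Knockoffs on Independent, Symmetric Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yu, Kaufmann, and Lederer select network edges by letting sample partial correlations compete with knockoffs drawn from a Gaussian null law. They suggest that the method also applies asymptotically to non-Gaussian data. We determine how far this holds for $n$ samples of $p$ independent, symmetric, continuous variables, where every selected edge is false. Suppose that $n-p=p^{s+o(1)}$ and that $n-p$ exceeds every power of $\log p$. The critical number of moments is then $6/(2-s)$ for $s\le1$ and $2+4/s$ for $s\ge1$. If a moment of higher order is bounded, the extreme partial correlations have a Poisson limit, and the limiting false discovery rate is at most the target level. If the variables are identically distributed with tail index strictly between 2 and the critical value, the false discovery rate tends to one. Additional samples can therefore destroy false discovery control.

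## 1 Introduction

Biological networks are commonly estimated through partial correlations. Given a data matrix $X\in\mathbb R^{n\times p}$ with $n>p$, the sample partial correlation of the variables $a$ and $b$ is
$$R_{ab}:=-\frac{K_{ab}}{\sqrt{K_{aa}K_{bb}}},\qquad K:=(X^\top X)^{-1}.$$
For Gaussian data, its null distribution is known exactly. Yu, Kaufmann, and Lederer (2021) use this fact to give each pair of variables a simulated competitor, called a knockoff. They then apply the threshold of Barber and Candès (2015). Their KO and KO+ schemes aim to control the false discovery rate (FDR), the expected fraction of false edges among the selected ones.

That paper emphasizes that $n$ may be close to $p$. It also remarks, without proof, that the methodology applies asymptotically to non-Gaussian data. Our objective is to find the limit of this extension. We study mutually independent variables, because any general guarantee must cover this case and because the true graph is then unambiguously empty.

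Write $k:=n-p=p^{s+o(1)}$ and define
$$\alpha_*(s):=\begin{cases}6/(2-s)&\text{if }0\le s\le1,\\ 2+4/s&\text{if }s\ge1.\end{cases}\tag{1}$$
For independent, symmetric, continuous variables, and for $k$ larger than every power of $\log p$, we make three contributions.

1. We prove a lower bound. If the variables are identically distributed with tail index in $(2,\alpha_*)$, the FDR of KO+ tends to one at every target level (Theorem 3.1).
2. We prove that the exponent is sharp. A bounded moment of any order above $\alpha_*$ gives a Poisson limit for the extreme partial correlations and an exact limit for the FDR, which is at most the target level (Theorem 3.2). For $s<1/2$, this includes data with infinite fourth moment.
3. We show that validity is not monotone in $n$. For Student data with four degrees of freedom, KO+ is asymptotically valid for $s<1/2$, has FDR tending to one for $1/2<s<2$, and is valid again for $s>2$.

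**Related literature.** The closest results concern marginal correlations. Jiang (2004) derives the Gumbel limit of the largest sample correlation for $p\asymp n$, and Zhou (2007) reduces the requirement to essentially six moments. Liu, Lin, and Shao (2008) treat $p\asymp n^\gamma$, where the exponent is $2+4\gamma$. Heiny, Mikosch, and Yslas (2021) prove point process limits. This literature identifies products of two entries in one row as the obstruction, and we use that idea. Our exponent agrees with theirs for $s\ge1$. For $s<1$, marginal correlations still need six moments, while partial correlations need fewer. We know of no earlier moment threshold for extreme partial correlations.

Drton and Perlman (2007), Liu (2013), and Li and Maathuis (2021) study FDR control in Gaussian graphical models. Li and Maathuis report an issue with the finite-sample proof of Yu et al.; we do not use that proof. Zhang (2026) shows that the knockoff threshold can fail for dependent scores with correct null marginals. The failure studied here comes from the tails of the marginals instead.

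Our proofs borrow three further ideas. Lemma B.1 adapts the distance estimate of Tao and Vu (2010). Bounding an inverse through blocks of columns is in the spirit of Rudelson and Vershynin (2009). Separating the few large entries and iterating over minors is familiar from local laws for random matrices; see Aggarwal (2019).

**Outline of the paper.** Section 2 explains where (1) comes from. Section 3 states the results, Section 4 applies them to Student data, and Section 5 discusses their scope. The proofs are in the appendix.

## 2 Motivation

The calculation in this section is heuristic. Let $x,y$ be two columns of $X$, and let $P$ project onto the orthogonal complement of the other columns. The partial correlation is the cosine of the angle between $Px$ and $Py$. The rank of $P$ is about $k$, so its diagonal entries are about $k/n$.

Suppose that $x$ and $y$ have unusually large entries $t$ and $t'$, both below $\sqrt n$, in the same row. Then
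$$\sqrt k\,R_{ab}\approx\mathcal N(0,1)+tt'\,\frac{\sqrt k}{n}.$$
The pair beats all knockoffs once $|tt'|$ is somewhat larger than $n/\sqrt k$. There are about $np^2$ choices of a row and two columns. Under tail index $\alpha$, the number of such pairs is thus about $np^2(\sqrt k/n)^\alpha$. The exponent (1) is the solution of
$$np^2\big(\sqrt k/n\big)^{\alpha_*}=p^{o(1)}.\tag{2}$$

When $k\ll p$, adding samples reduces the Gaussian noise $k^{-1/2}$ in $R_{ab}$ but hardly changes the contribution $tt'/n$ of the outliers. This is why more data can hurt.

## 3 Results

We first recall the procedure and fix the setting. We then state the lower bound and the matching guarantee.

### 3.1 The KO+ Scheme

There are $m:=p(p-1)/2$ pairs $e=\{a,b\}$. For a target level $q\in(0,1)$, the scheme has three steps.

*Step 1: Knockoffs.* Draw independent Student variables $T_e$ with $k$ degrees of freedom, and set $R^\circ_e:=T_e/\sqrt{k+T_e^2}$.

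*Step 2: Statistics.* Set $W_e:=(|R_e|\vee|R_e^\circ|)\operatorname{sign}(|R_e|-|R_e^\circ|)$.

*Step 3: Threshold.* Select the pairs with $W_e\ge\hat t$, where $\hat t$ is the smallest $t\in\{|W_e|\}\setminus\{0\}$ with
$$1+\#\{e:W_e\le-t\}\le q\,\#\{e:W_e\ge t\}.$$
Select nothing if there is no such $t$.

We count each edge once. Counting ordered pairs replaces the offset 1 by $1/2$, and the KO scheme uses offset 0. Both variants select at least as many edges, so our lower bound covers them too.

All limits are taken as $p\to\infty$ under two assumptions.

**(A1)** The rows of $X$ are i.i.d. Their coordinates are independent, symmetric, and atomless, with variance one.

**(A2)** $\log k/\log p\to s\in[0,\infty)$, and $k/(\log p)^C\to\infty$ for every $C$.

Unit variance is only a normalization, since $R$ is invariant under rescaling the columns. The second part of (A2) is automatic for $s>0$. Under (A1), the FDR is the probability of selecting any edge.

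### 3.2 The Lower Bound

**Theorem 3.1 (Failure Below the Threshold).** *Assume (A1) and (A2). Suppose that all entries have one fixed law, with a finite moment of some order above 2. Suppose also that, for some $\alpha<\alpha_*(s)$, we have $\Pr(|X_{11}|>t)\ge t^{-\alpha}$ for all large $t$. Then there is $c>0$ such that*
$$\#\{e:\sqrt k\,|R_e|\ge k^c\}\to\infty\quad\text{in probability}.$$
*For every $q\in(0,1)$, the KO+ scheme satisfies $\operatorname{FDR}\to1$.*

The Student p-values of these pairs are eventually below $p^{-4}$. The Bonferroni and Benjamini–Yekutieli corrections therefore fail in the same way.

### 3.3 The Matching Guarantee

Let $\Psi(z):=\Pr(|\mathcal N(0,1)|\ge z)$ and $U_e:=\Psi(\sqrt k\,|R_e|)$. Let $H_j$ be the number of heads in the first $j$ tosses of a fair coin, and define
$$\varphi(q):=\Pr\big(1+j-H_j\le qH_j\text{ for some }j\ge1\big).$$
This is the limiting FDR of the threshold in Step 3 when all signs are independent and fair. Hence $\varphi(q)\le q$ by Barber and Candès (2015).

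**Theorem 3.2 (Validity Above the Threshold).** *Assume (A1) and (A2), and suppose that $\max_a\mathbb E|X_{1a}|^\alpha$ is bounded for some $\alpha>\alpha_*(s)$.*

*(a) The points $(mU_e)_e$ converge in distribution to a unit-rate Poisson process on $[0,\infty)$. In particular, for $y\in\mathbb R$,*
$$\Pr\Big(k\max_eR_e^2-4\log p+\log\log p\le y\Big)\to\exp\Big(-\frac{e^{-y/2}}{\sqrt{8\pi}}\Big).$$

*(b) For every $q\in(0,1)$, the KO+ scheme satisfies $\operatorname{FDR}\to\varphi(q)\le q$.*

The variables may have different laws in this theorem.

## 4 An Example

Let the variables be independent Student variables with $\nu>2$ degrees of freedom, and assume (A2). Theorem 3.1 applies if $\nu<\alpha_*(s)$, and Theorem 3.2 applies if $\nu>\alpha_*(s)$. For $\nu<6$, the FDR therefore tends to one in the window
$$2-\frac6\nu<s<\frac4{\nu-2}$$
and to $\varphi(q)$ outside its closure.

| $\nu$ | $\operatorname{FDR}\to1$ | $\operatorname{FDR}\to\varphi(q)$ |
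|---|---|---|
| $2.5$ | $0\le s<8$ | $s>8$ |
| $3.5$ | $2/7<s<8/3$ | $s<2/7$ or $s>8/3$ |
| $4$ | $1/2<s<2$ | $s<1/2$ or $s>2$ |
| $5$ | $4/5<s<4/3$ | $s<4/5$ or $s>4/3$ |
| $>6$ | never | all $s$ |

## 5 Discussion

No asymptotic guarantee for KO+ in the regime (A2) can rest on a moment of order below $\alpha_*(s)$ alone. The requirement peaks at six moments for $s=1$, for example at $n=2p$, and falls to three at $s=0$. This is no reason to discard samples, since a smaller $k$ also makes every partial correlation noisier.

Theorem 3.2 concerns the empty graph and symmetric laws. It does not cover graphs with true edges or skewed data. The boundary case $\alpha=\alpha_*$ and the case of bounded or polylogarithmic $n-p$ also remain open.

## References

Aggarwal, A. (2019). Bulk universality for generalized Wigner matrices with few moments. *Probab. Theory Related Fields* 173.

Barber, R. F. and Candès, E. J. (2015). Controlling the false discovery rate via knockoffs. *Ann. Statist.* 43.

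Drton, M. and Perlman, M. D. (2007). Multiple testing and error control in Gaussian graphical model selection. *Statist. Sci.* 22.

Heiny, J., Mikosch, T., and Yslas, J. (2021). Point process convergence for the off-diagonal entries of sample covariance matrices. *Ann. Appl. Probab.* 31.

Jiang, T. (2004). The asymptotic distributions of the largest entries of sample correlation matrices. *Ann. Appl. Probab.* 14.

Jing, B.-Y., Shao, Q.-M., and Wang, Q. (2003). Self-normalized Cramér-type large deviations for independent random variables. *Ann. Probab.* 31.

Li, J. and Maathuis, M. H. (2021). GGM knockoff filter: false discovery rate control for Gaussian graphical models. arXiv:1908.11611.

Liu, W. (2013). Gaussian graphical model estimation with false discovery rate control. *Ann. Statist.* 41.

Liu, W., Lin, Z., and Shao, Q.-M. (2008). The asymptotic distribution and Berry–Esseen bound of a new test for independence in high dimension with an application to stochastic optimization. *Ann. Appl. Probab.* 18.

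Rudelson, M. and Vershynin, R. (2009). Smallest singular value of a random rectangular matrix. *Comm. Pure Appl. Math.* 62.

Tao, T. and Vu, V. (2010). Random matrices: universality of ESDs and the circular law. *Ann. Probab.* 38.

Yu, L., Kaufmann, T., and Lederer, J. (2021). False discovery rates in biological networks. *AISTATS*. arXiv:1907.03808.

Zhang, X. (2026). Mirror and knockoff+ thresholds under dependence. arXiv:2607.17084.

Zhou, W. (2007). Asymptotic distribution of the largest off-diagonal entry of correlation matrices. *Trans. Amer. Math. Soc.* 359.

## A Further Intuition

The main difficulty in Theorem 3.2 arises for $\alpha<4$. Many columns can then be dominated by a single entry above $\sqrt n$, so truncation would change their partial correlations entirely.

If two columns are dominated by entries in rows $l$ and $l'$, their partial correlation is essentially the normalized entry $P_{ll'}$. This entry is in turn a bilinear form in the two rows. For $\alpha>3$, there are fewer than $\sqrt p$ dominating entries, and they lie in distinct rows and columns. The rows $l$ and $l'$ are thus well behaved once the two columns have been removed. The proof accordingly alternates between columns and rows.

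## B Proofs

We first collect identities and concentration bounds. We then control the inverse Gram matrix, derive tail approximations, and finally prove the two theorems.

The constants $c,C>0$ do not depend on $p$ and may change between occurrences. We write $\|\cdot\|$ for the Euclidean and operator norms, and we take $p$ large throughout.

**Definition B.1 (Minors).** A *line* is a row or a column. A *minor* $Y$ arises from $X$ by deleting at most $L$ lines, where $L$ is arbitrary but fixed. With $\theta:=k^2/n$, set
$$K(Y):=(Y^\top Y)^{-1},\qquad P(Y):=\mathrm{Id}-YK(Y)Y^\top,\qquad Q(Y):=\theta K(Y).$$
For two parallel lines $i\ne j$ of $Y$, set $Z_{ij}(Y):=-\sqrt k\,N_{ij}/\sqrt{N_{ii}N_{jj}}$, where $N=Q(Y)$ for columns and $N=P(Y)$ for rows.

The inverses exist almost surely by (A1), and $Z_{ab}(X)=\sqrt k\,R_{ab}$ for columns $a,b$.

For a set $I$ of columns, let $P^I$ project onto the orthogonal complement of the other columns of $Y$. For a bounded set $J$ of rows, let $K^J$ be the inverse Gram matrix of $Y$ without these rows. Block inversion and the Woodbury identity give
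$$K_{II}=(Y_{\cdot I}^\top P^IY_{\cdot I})^{-1},\qquad P_{JJ}=(\mathrm{Id}+Y_{J\cdot}K^JY_{J\cdot}^\top)^{-1}.\tag{3}$$
In particular, let $x,y$ be the lines $i,j$, and let $Y'$ be $Y$ without them. Then
$$Z_{ij}(Y)=\frac{\sqrt k\;x^\top My}{\sqrt{(x^\top Mx+\vartheta)(y^\top My+\vartheta)}},\tag{4}$$
where $(M,\vartheta)=(P(Y'),0)$ for columns and $(M,\vartheta)=(Q(Y'),\theta)$ for rows. The objects $x,y,M$ are independent.

**Lemma B.1 (Lower Tails).** *Let $x$ have independent symmetric entries with variance one and a bounded moment of some order above 2. For every fixed nonzero $M\succeq0$ and $\eta\in(0,1)$,*
$$\Pr\big(x^\top Mx\le(1-\eta)\operatorname{tr}M\big)\le C\exp\big(-c\eta^C\operatorname{tr}M/\|M\|\big).$$

*Proof.* Choose $1\le\tau\le C\eta^{-C}$ with $\mathbb E[x_j^2;|x_j|>\tau]\le\eta/8$ for all $j$. Let $J:=\{j:|x_j|>\tau\}$. Since $\sum_jM_{jj}^2\le\|M\|\operatorname{tr}M$, Hoeffding's inequality gives $\sum_{j\in J}M_{jj}\le(\eta/4)\operatorname{tr}M$ outside an event of the stated size.

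Condition on such a $J$ and on $x_J$. The other entries are independent, symmetric, bounded by $\tau$, and have variance at least $1-\eta/8$. Thus $f:=\|M^{1/2}x\|$ satisfies $\mathbb Ef^2\ge(1-\eta/2)\operatorname{tr}M$. The function $f$ is convex and $\|M\|^{1/2}$-Lipschitz, so Talagrand's inequality yields
$$\Pr\big(|f-(\mathbb Ef^2)^{1/2}|\ge t\big)\le C\exp\big(-ct^2/(\tau^2\|M\|)\big).$$
Take $t=(\eta/4)\sqrt{\operatorname{tr}M}$. ∎

Lemmas B.2–B.6 are stated under the assumptions of Theorem 3.2. By (2), we can fix $\varepsilon\in(0,1/10)$ such that
$$h:=n^{1-2\varepsilon}/\sqrt k\quad\text{satisfies}\quad np^2h^{-\alpha}\le p^{-c}.\tag{5}$$
Call an entry *large* if its modulus exceeds $\kappa:=n^{1/2-\varepsilon}$. Call a line *regular* if it has no large entry. Let $\bar x$ denote $x$ with its large entries replaced by zero.

Let $\mathcal M$ be the event that the following hold.

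- All entries, and all products of two entries in a common row, have modulus at most $h$.
- If $n<2p$, the same holds for products of two entries in a common column.
- There are at most $p^{1/2-c_0}$ large entries.

For small $c_0>0$, we have $\Pr(\mathcal M)\to1$. The first two items follow from (5) and Markov's inequality. If $s\ge1$, then $h\le\kappa$, so the first item excludes large entries altogether. If $s<1$, then (5) implies $\alpha(1/2-\varepsilon)>3/2$, and the expected number of large entries is at most $Cn^2\kappa^{-\alpha}\le p^{1/2-2c_0}$. Since $h\le\kappa^2$, every line has at most one large entry on $\mathcal M$.

An event $\mathcal A$ holds *with overwhelming probability* (w.o.p.) if $\Pr(\mathcal M\setminus\mathcal A)=O(n^{-D})$ for every $D$. We intersect with $\mathcal M$ rather than condition on it, so the entries remain independent. We write $\xi\prec\zeta$ if, for every $\eta>0$, we have $|\xi|\le k^\eta\zeta$ w.o.p.

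All such bounds are uniform in the indices and minors, so they hold simultaneously by a union bound. By (A2), $(\log n)^C\prec1$, and probabilities $\exp(-k^c)$ are negligible.

Finally, let $\mathcal F$ be the $\sigma$-field generated by the moduli of the entries. Then $\mathcal M\in\mathcal F$. Given $\mathcal F$, the signs of the entries are independent and fair.

**Lemma B.2 (Linear and Quadratic Forms).** *Let $x$ be a line of a minor, and let $w$ and $M\succeq0$ be independent of $x$.*

*(a) Both $(\sum_jw_j^2\bar x_j^2)^{1/2}$ and $\langle w,\bar x\rangle$ are $\prec\|w\|+\max_j|w_j\bar x_j|$.*

*(b) If $\|w\|\prec1$ and $\max_j|w_j|(1+|\bar x_j|)\prec n^{-\varepsilon}$, then $\sum_jw_j^2\bar x_j^2=\|w\|^2+O(k^{-c})$ w.o.p.*

*(c) If $\|M\|\prec1$ and $\max_jM_{jj}\prec k/n$, then $\bar x^\top M\bar x=\operatorname{tr}M+O(k^{1-c})$ w.o.p.*

*Proof.* Condition on $w$ and $M$.

(a) Let $\xi_j:=w_j^2\bar x_j^2$ and $d:=\lceil\log^2n\rceil$. The sum of $\xi_{j_1}\cdots\xi_{j_d}$ over ordered tuples of distinct indices has mean at most $\|w\|^{2d}$. It is at least $(\sum_j\xi_j-d\max_j\xi_j)_+^d$. By Markov's inequality, $\sum_j\xi_j\le d\max_j\xi_j+2\|w\|^2$ with probability at least $1-2^{-d}$. Hoeffding's inequality for the signs then bounds $\langle w,\bar x\rangle$.

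(b) Let $\delta:=n^{-\varepsilon/2}$. The sum equals $\sum_j\xi_j\mathbf 1\{\xi_j\le\delta^2\}$ w.o.p. Since $\mathbb E[x_j^2;|x_j|>t]\le Ct^{2-\alpha}$, the mean of this truncated sum differs from $\|w\|^2$ by at most
$$C\|w\|^2\big(\kappa^{2-\alpha}+(\|w\|_\infty/\delta)^{\alpha-2}\big)\prec n^{-c}.$$
By Bernstein's inequality, its deviation from the mean is $\prec\delta\|w\|+\delta^2$.

(c) The terms of $\sum_jM_{jj}\bar x_j^2$ are at most $\kappa^2\max_jM_{jj}\prec kn^{-2\varepsilon}$. The mean of the sum is $(1-O(\kappa^{2-\alpha}))\operatorname{tr}M$, and $\operatorname{tr}M\prec k$. By Bernstein's inequality, the deviation from the mean is $\prec kn^{-\varepsilon}$.

By the Hanson–Wright inequality for the signs, the off-diagonal part is $\prec(\sum_{i,j}M_{ij}^2\bar x_i^2\bar x_j^2)^{1/2}$. Part (a) gives
$$\sum_jM_{ij}^2\bar x_j^2\prec(M^2)_{ii}+\kappa^2M_{ii}\max_jM_{jj}\prec M_{ii}\,k^{1-2\varepsilon}.$$
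The off-diagonal part is therefore $\prec k^{1-\varepsilon}$. ∎

The next lemma shows that $P$ and $Q$ obey the same bounds. This lets us treat rows and columns alike.

**Lemma B.3 (A Priori Bounds).** *The following hold for every minor.*

*(a) Both $M=P$ and $M=Q$ satisfy $\|M\|\prec1$ and $\max_jM_{jj}\prec k/n$.*

*(b) We have $\operatorname{tr}P=k+O(1)$. If $n<2p$, then $\operatorname{tr}Q=(1+o(1))kp/n$ w.o.p.*

*(c) If $s<1$, then $\operatorname{tr}Q^2\le(5/4+o(1))k$ w.o.p.*

*Proof.* Write $x_a$ for the columns of the minor. By (3) and Lemma B.1,
$$K_{aa}=\|P^{\{a\}}x_a\|^{-2}\le(1+o(1))/k\tag{6}$$
outside an event of probability at most $C\exp(-k^c)$, even conditionally on the other columns. This bounds the diagonal of $Q$. The claims about $\|P\|$ and $\operatorname{tr}P$ are immediate.

For any partition of the columns into blocks $I$, we have
$$\|K\|\le\sum_I\|K_{II}\|,\qquad\|K\|_F\le\sum_I\|K_{II}\|_F.\tag{7}$$
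To see this, write $K=B^\top B$ and apply the triangle inequality to $BB^\top=\sum_IB_{\cdot I}B_{\cdot I}^\top$.

*The norm of $Q$.* Let $|I|\le k/\log^2n$, and let $v\in\mathbb R^I$ be a unit vector. The entries of $Y_{\cdot I}v$ are independent and symmetric, with variance one. Their $\alpha$th moments are bounded by the inequalities of Khintchine and Jensen. Lemma B.1 gives $\|P^IY_{\cdot I}v\|^2\ge k/3$ with probability at least $1-Ce^{-ck}$.

The unit sphere has an $n^{-2}$-net of size $e^{o(k)}$, and $\|Y_{\cdot I}\|\le n^2$ on $\mathcal M$. Hence $\|K_{II}\|\le4/k$ w.o.p. Applying the argument for (7) to a principal submatrix gives, for a given set $I$ of any size,
$$\|K_{II}\|\prec(k+|I|)/k^2.\tag{8}$$
In particular, $\|Q\|\prec1$.

*The trace of $Q$.* The upper bound follows from (6). For the lower bound, use blocks of sizes between $\sqrt k$ and $3\sqrt k$. For $a\in I$, we have
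$$kK_{aa}\ge\zeta_a:=k/\max\{k,\|P^Ix_a\|^2\}.$$
Given $P^I$, the $\zeta_a$ are independent and lie in $[0,1]$. The mean of $\|P^Ix_a\|^2$ is $(1+o(1))k$. By Lemma B.1, the maximum in the denominator also has mean $(1+o(1))k$. Jensen's inequality gives $\mathbb E[\zeta_a\mid P^I]\ge1-o(1)$. Hoeffding's inequality in each block now proves (b).

*The diagonal of $P$.* The claim is trivial if $n\ge2p$. Otherwise, (3) gives $P_{ll}=\theta/(\theta+r^\top Q'r)$, where $r$ is row $l$ and $Q'$ belongs to the minor without that row. The bounds just proved and Lemma B.1 give $r^\top Q'r\ge ck$ w.o.p. This completes (a).

*The Frobenius norm.* Let $|I|\le4k$, and condition on the other columns. Set $\tau:=k^{-0.9}$ and
$$F:=\sum_i\min\{\lambda_i(K_{II}),\tau\}^2.$$
By (8), $F=\|K_{II}\|_F^2$ w.o.p. Replacing one column in $I$ changes $(K_{II})^{-1}$ by a matrix of rank at most two. By interlacing, it changes $F$ by at most $2\tau^2$. McDiarmid's inequality gives $F-\mathbb EF\prec\sqrt k\,\tau^2=k^{-1.3}$.

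For $a\ne b$, let $w$ be the unit vector in the direction of $P^{\{a,b\}}x_a$. Since $\|P^{\{a,b\}}x_b\|^2\ge1/K_{bb}$, identity (4) gives
$$K_{ab}^2\le K_{aa}K_{bb}^2\langle w,x_b\rangle^2.$$
The last factor has mean one given all columns except $b$. Together with (6) and the bound $F\le4k\tau^2$, this yields
$$\mathbb EF\le(1+o(1))\big(4k/k^2+16k^2/k^3\big)=(20+o(1))/k.$$
Use (7) with at most $\lceil p/(4k)\rceil$ blocks. As $k=o(p)$, we obtain $\|K\|_F^2\le(5/4+o(1))p^2/k^3$, which proves (c). ∎

We now turn to the off-diagonal entries. This is where the bounds on products in $\mathcal M$ enter.

**Lemma B.4 (Delocalization).** *Let $x,y$ be two columns of a minor or, if $n<2p$, two rows. With $M$ as in (4), let $w:=Mx/\sqrt{x^\top Mx}$. Then the statistic in (4) is $\prec1$, and*
$$\max_j|w_j|(1+|\bar y_j|)\prec n^{-\varepsilon}.\tag{9}$$

Since $\|w\|^2\le\|M\|\prec1$, it follows that Lemma B.2(b) applies to $w$ and $y$.

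*Proof.* Write $Z$ for the statistic in (4). By Lemmas B.1 and B.3, both $x^\top Mx$ and $y^\top My$ are at least $ck$ w.o.p. Moreover,
$$|Z|\le\sqrt{k/y^\top My}\;|\langle w,y\rangle|.\tag{10}$$

*Case $n\ge2p$.* There are no large entries on $\mathcal M$, and $M=P(Y')$. Let $r,r'$ be the rows $i\ne j$ of $Y'$, and let $K''$ be the inverse Gram matrix of $Y'$ without them. Then $|M_{ij}|\le|r^\top K''r'|$ by (3), and $\|K''\|\prec1/n$ by Lemma B.3(a).

Set $\mu:=1+\|r\|_\infty$ and $\mu':=1+\|r'\|_\infty$. Lemma B.2(a) gives $\|r\|\prec\sqrt p+\mu$ and $\|K''r\|_\infty\prec\mu/n$. Applying it once more, to $r'$, gives
$$M_{ij}\prec(\sqrt p+\mu\mu')/n\prec\mu\mu'/\sqrt n.$$
On $\mathcal M$, we have $\mu|x_i|\le2h$ and $\mu'(1+|y_j|)\le4h$. Hence $|M_{ij}x_i|(1+|y_j|)\prec h^2/\sqrt n\le h$. For $i=j$, the left-hand side is at most $2h$ directly.

Lemma B.2(a) now gives $(Mx)_j(1+|y_j|)\prec h$. Since $h/\sqrt k\le2n^{-2\varepsilon}$, this proves (9). Then (10) and Lemma B.2(a) give $Z\prec1$.

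*Case $n<2p$.* Let $\Lambda_L:=1+\max|Z_{ij}(Y)|$. The maximum runs over all pairs of parallel lines in all minors with at most $L$ deleted lines. Abbreviate $\Lambda:=\Lambda_{L+2}$. By definition,
$$|M_{ij}|=|Z_{ij}(Y')|\sqrt{M_{ii}M_{jj}/k}\qquad(i\ne j).\tag{11}$$

On $\mathcal M$, write $x=\bar x+t\mathbf e_l$ and $y=\bar y+t'\mathbf e_{l'}$, with $t=0$ or $t'=0$ for a regular line. If $tt'\ne0$, then $l\ne l'$. Lemma B.2(c) gives $\bar x^\top M\bar x\prec k$. By the triangle inequality,
$$k+t^2M_{ll}\prec x^\top Mx,\qquad k+t'^2M_{l'l'}\prec y^\top My.\tag{12}$$

Decompose
$$(Mx)_j=M_{jj}x_j+\sum_{i\ne j}M_{ji}\bar x_i+\mathbf 1\{j\ne l\}\,tM_{jl}.$$
By Lemma B.2(a), Lemma B.3(a), and (11), the middle term is $\prec\sqrt{M_{jj}}\,(1+n^{-\varepsilon}\Lambda)$. Using (11) and (12) for the last term, we obtain
$$w_j\prec\frac{\sqrt k\,|x_j|}{n}+\sqrt{\frac{M_{jj}}k}\Big(1+n^{-\varepsilon}\Lambda+\mathbf 1\{t\ne0,\,j\ne l\}\,|Z_{jl}(Y')|\Big).\tag{13}$$

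On $\mathcal M$, we have $\sqrt k\,|x_jy_j|/n\le n^{-2\varepsilon}$. Thus $w_j\bar y_j\prec n^{-\varepsilon}\Lambda$, and Lemma B.2(a) gives $\langle w,\bar y\rangle\prec1+n^{-\varepsilon}\Lambda$. The remaining part of $\langle w,y\rangle$ is $t'w_{l'}$, which we bound by (12) and (13). Inserting both parts into (10) yields
$$Z\prec1+n^{-\varepsilon}\Lambda_{L+2}+\mathbf 1\{tt'\ne0\}\,|Z_{ll'}(Y')|.\tag{14}$$

If $tt'\ne0$, the lines $l$ and $l'$ are regular in $Y'$, because their only large entries were removed with $x$ and $y$. Applying (14) to these two lines therefore produces no third term. Consequently,
$$\Lambda_L\prec1+n^{-\varepsilon}\Lambda_{L+4}.$$
Iterate this bound $\lceil1/\varepsilon\rceil$ times and use the trivial bound $\Lambda_{L'}\le1+\sqrt k$. This gives $\Lambda_L\prec1$ for every fixed $L$.

Now (13) reads $w_j\prec\sqrt k\,|x_j|/n+n^{-1/2}$, which implies (9) on $\mathcal M$. ∎

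Call pairs of columns $e_i=\{a_i,b_i\}$, $i\le d$, a *star forest* if the *leaves* $b_1,\dots,b_d$ are distinct and differ from all *centers* $a_1,\dots,a_d$. The centers may repeat.

**Lemma B.5 (Joint Tails).** *Fix $d$. W.o.p., every star forest with regular leaves satisfies*
$$\Pr(U_{e_i}\le u_i\text{ for all }i\le d\mid\mathcal F)=(1+O(k^{-c}))\,u_1\cdots u_d,$$
*uniformly in $u_i\in[p^{-3},1]$.*

The centers need not be regular in this lemma.

*Proof.* Deleting a third column $g$ replaces $R_{ab}$ by
$$\frac{R_{ab}+R_{ag}R_{bg}}{\sqrt{(1-R_{ag}^2)(1-R_{bg}^2)}}.$$
By Lemma B.4, this changes $Z_{ab}$ by an amount $\prec k^{-1/2}$. For each $i$, delete all columns of the forest except $a_i$ and $b_i$.

Let $P$ project onto the orthogonal complement of the columns outside the forest, and set $w^i:=Px_{a_i}/\|Px_{a_i}\|$. By (4) and Lemmas B.2(c) and B.4, for regular leaves we have w.o.p.
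$$Z_{e_i}(X)=\langle w^i,x_{b_i}\rangle+O(k^{-c}).$$
Condition on $\mathcal F$ and on all signs outside the leaves. The $d$ inner products are then independent weighted sums of fair signs. By (9) and Lemma B.2(b), their weights are $O(k^{-c})$ and their variances are $1+O(k^{-c})$, w.o.p.

We use the following special case of Jing, Shao, and Wang (2003). If the $\sigma_j$ are independent fair signs, $\sum_jv_j^2=1$, and $\max_j|v_j|\le\gamma$, then
$$\Pr\Big(\Big|\sum_jv_j\sigma_j\Big|\ge z\Big)=\Psi(z)\big(1+O((1+z)^3\gamma)\big)\qquad(0\le z\le\gamma^{-1/3}).$$
The relevant values of $z$ are $O(\sqrt{\log p})$. Shifting them by $O(k^{-c})$ or rescaling them by $1+O(k^{-c})$ changes $\Psi(z)$ by a factor $1+O(k^{-c/2})$.

The exceptional events do not depend on the $u_i$. By Markov's inequality, their conditional probability given $\mathcal F$ is at most $p^{-3d}/k$ w.o.p. ∎

Pairs of two irregular columns are rare, so a weaker bound suffices for them.

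**Lemma B.6 (Two Irregular Columns).** *W.o.p., every pair $e$ of irregular columns satisfies $\Pr(U_e\le u\mid\mathcal F)\le C\sqrt u$ for all $u\in[p^{-3},1]$.*

*Proof.* Only $s<1$ needs consideration. Write the columns as $x=\bar x+t\mathbf e_l$ and $y=\bar y+t'\mathbf e_{l'}$ with $l\ne l'$. Let $Y'$ be $X$ without them, and let $P:=P(Y')$. Define the unit vectors
$$w:=\frac{Px}{\|Px\|},\qquad f:=\frac{P\mathbf e_l}{\sqrt{P_{ll}}},\qquad f':=\frac{P\mathbf e_{l'}}{\sqrt{P_{l'l'}}}.$$
All estimates below hold w.o.p.

*Reduction to three sums.* By (11) and Lemma B.4, $f_j\prec n^{-1/2}$ for $j\ne l$. Since $\bar x_l=0$, Lemma B.2 gives $\langle f,\bar x\rangle\prec1$ and $\|P\bar x\|^2=(1+o(1))k$. Thus $Px$ lies in the span of the two asymptotically orthogonal vectors $P\bar x$ and $f$. For every $v$ in the range of $P$, it follows that
$$\frac{k\langle v,Px\rangle^2}{\|Px\|^2}\le(1+o(1))\big(\langle v,\bar x\rangle^2+k\langle v,f\rangle^2\big).$$
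The same holds for $y$ and $f'$. Apply the version for $y$ with $v=w$, and then the version for $x$ with $v=f'$. This gives
$$Z_e(X)^2\le(1+o(1))\big(\langle w,\bar y\rangle^2+\langle f',\bar x\rangle^2+Z_{ll'}(Y')^2\big).$$

The rows $r,r'$ of $Y'$ with indices $l,l'$ are regular. Let $Q$ belong to $Y'$ without them, and set $w':=Qr/\sqrt{r^\top Qr}$. Lemma B.2(c) applies to both $Q$ and $Q^2$. Together with Lemma B.3, it shows that $r^\top Qr$ and $r'^\top Qr'$ equal $(1+o(1))k$ and that $\|w'\|^2\le5/4+o(1)$. By (10),
$$Z_e(X)^2\le(1+o(1))(g_1^2+g_2^2+g_3^2),$$
where
$$g_1:=\langle w',r'\rangle,\qquad g_2:=\langle f',\bar x\rangle,\qquad g_3:=\langle w,\bar y\rangle.$$

*Tails of the three sums.* Condition on $\mathcal F$ and on all signs outside $r',x,y$. Reveal the signs of $r'$, $x$, and $y$ in this order. At step $i$, the variable $g_i$ is a weighted sum of new fair signs whose weights are already known.

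Each of the three conditional variances is at most $4/3$. For $g_1$ and $g_3$, this follows from (9) and Lemma B.2(b). For $g_2$, apply Lemma B.2(b) to $f'$ with its coordinate $l'$ set to zero. That coordinate contributes only
$$P_{l'l'}x_{l'}^2\prec(k/n)(h/\kappa)^2=n^{-2\varepsilon}.$$

A weighted sum $g$ of fair signs with variance at most $4/3$ satisfies $\mathbb E\exp(g^2/3)\le(1-8/9)^{-1/2}=3$. Apply this at each step, and handle the exceptional events as in Lemma B.5. We obtain
$$\Pr(|Z_e(X)|\ge z\mid\mathcal F)\le27\exp(-0.3z^2)+p^{-3}.$$
Since $\exp(-0.3z^2)\le C\sqrt{\Psi(z)}$, the lemma follows. ∎

We are now ready for the two theorems. Let $U_e^\circ:=\Psi(\sqrt k\,|R_e^\circ|)$. The density of $\sqrt k\,R_e^\circ$ is proportional to $(1-z^2/k)_+^{k/2-1}$. Hence, by (A2),
$$\Pr(\sqrt k\,|R_e^\circ|\ge z)=(1+o(1))\Psi(z)\quad\text{uniformly in }0\le z\le3\sqrt{\log p}.\tag{15}$$

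*Proof of Theorem 3.1.* Of the lemmas above, this proof uses only Lemma B.1.

Let $\pi_0:=(\log p)/(p\sqrt n)$, and choose $T$ with $\Pr(|X_{11}|>T)=\pi_0$. The tail assumption and (2) give
$$T^2\ge\pi_0^{-2/\alpha}\ge p^c\,n/\sqrt k.$$
Call $(l,\{a,b\})$ a *collision* if $|X_{la}|>T$ and $|X_{lb}|>T$. The expected number of collisions is $\lambda:=nm\pi_0^2\sim\frac12\log^2p$.

Since $p\pi_0\to0$, the number of rows with a collision is binomial with mean $(1+o(1))\lambda$. So there are at least $\lambda/2$ collisions with probability tending to one. The probability that some pair collides in two rows is at most $mn^2\pi_0^4\to0$.

Condition on a given triple being a collision. Let $x,y$ be its columns, and let $P$ project onto the orthogonal complement of the other columns. The conditioning affects only $x_l$ and $y_l$.

By (3), $1/P_{ll}=1+r^\top K'r$, where the row $r$ is independent of the inverse Gram matrix $K'$. Applying (3) and Lemma B.1 to each diagonal entry gives $\operatorname{tr}K'\le2p/k$ with probability tending to one. By Markov's inequality, $1/P_{ll}=O_{\Pr}(n/k)$. Therefore,
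$$A_0:=T\sqrt{P_{ll}}\quad\text{satisfies}\quad A_0^2\ge p^{c/2}\sqrt k$$
with probability tending to one.

Let $x',y'$ be $x,y$ with entry $l$ set to zero, and let $f:=P\mathbf e_l/\sqrt{P_{ll}}$. Then $Px=\pm Af+Px'$ and $Py=\pm A'f+Py'$ with $A,A'\ge A_0$. Second moments show that $\langle f,x'\rangle$ and $\langle f,y'\rangle$ are $O_{\Pr}(1)$. They also show that $\|Px'\|$, $\|Py'\|$, and $x'^\top Py'$ are $O_{\Pr}(\sqrt k)$.

Hence, with probability tending to one, $|x^\top Py|\ge AA'/2$ and
$$\sqrt k\,|R_{ab}|\ge\frac{\sqrt k}{2}\Big(1+\frac{O_{\Pr}(\sqrt k)}{A_0}\Big)^{-2}\ge k^{c'}$$
for a suitable $c'>0$. The expected number of collisions that violate $\sqrt k\,|R_{ab}|\ge k^{c'}$ is thus $o(\lambda)$. By Markov's inequality, at least $\lambda/4$ distinct pairs satisfy this bound with probability tending to one. This proves the first claim.

By (15), all knockoffs satisfy $\sqrt k\,|R_e^\circ|<3\sqrt{\log p}<k^{c'}$ with probability tending to one. More than $1/q$ positive statistics then exceed every negative statistic in modulus. Step 3 selects them, so $\operatorname{FDR}\to1$. ∎

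*Proof of Theorem 3.2.* Condition on a value of $\mathcal F$ for which $\mathcal M$ and the conclusions of Lemmas B.5 and B.6 hold. Such values have probability tending to one. By a diagonal argument, we may let the bound on $d$ in Lemma B.5 grow slowly. Set $V(u):=\#\{e:U_e\le u\}$.

*Irregular columns.* For a pair with exactly one irregular column, use Lemma B.5 with that column as the center. For a pair with two, use Lemma B.6. For $u\ge p^{-3}$, these pairs contribute at most
$$2p^{3/2}u+Cp^{1-2c_0}\sqrt u\le Cp^{-c}(1+mu)\tag{16}$$
to the mean of $V(u)$. The remaining $(1-O(p^{-1/2}))m$ pairs consist of regular columns.

*The Poisson limit.* Let $J\subset[0,\infty)$ be a finite union of bounded intervals. Let $N$ count the pairs of regular columns with $mU_e\in J$.

A graph on $v$ vertices without isolated vertices contains a star forest with at least $v/2$ edges. By Lemma B.5, each shape of graph therefore contributes $O(p^v\cdot p^{-v})$ to a given moment of $N$. Thus every moment of $N$ is bounded.

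The probability that two counted pairs share a column is $O(p^3\cdot p^{-4})$. By the Cauchy–Schwarz inequality, only tuples of disjoint pairs contribute to the limit of the $d$th factorial moment. By Lemma B.5 and inclusion–exclusion, that limit is $|J|^d$. Hence $N$ is asymptotically Poisson with mean $|J|$. Kallenberg's criterion and (16) give the point process limit.

The Gumbel law follows because $z^2=4\log p-\log\log p+y$ implies $m\Psi(z)\to e^{-y/2}/\sqrt{8\pi}$. This proves (a).

*Larger p-values.* Any two distinct pairs form a star forest. By Lemma B.5, the regular part of $V(u)$ has mean $(1+o(1))mu$ and variance at most $Cmu+Ck^{-c}(mu)^2$.

Fix $\eta>0$, and take a geometric grid in $[A/m,1]$ with ratio $1+\eta/4$. It has $O(\log p)$ points. On this grid, apply Chebyshev's inequality to the regular part and Markov's inequality to (16). The total error probability is at most $C_\eta/A+o(1)$. Since $V$ is monotone,
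$$\lim_{A\to\infty}\limsup_{p\to\infty}\Pr\Big(\sup_{A/m\le u\le1}\Big|\frac{V(u)}{mu}-1\Big|>\eta\Big)=0.\tag{17}$$
By (15) and independence, the knockoffs also satisfy (a) and (17).

*The FDR.* Define
$$N^+(u):=\#\{e:U_e\le u,\ U_e<U_e^\circ\},\qquad N^-(u):=\#\{e:U_e^\circ\le u,\ U_e^\circ<U_e\}.$$
KO+ selects an edge if and only if
$$1+N^-(u)\le qN^+(u)\tag{18}$$
for some $u$. Choose $\eta>0$ with $1-3\eta>q(1+\eta)$, and consider three ranges of $u$.

First, let $u\ge\eta$. By (17) and the independence of the knockoffs, the empirical law of $(U_e,U_e^\circ)$ converges to the uniform law on $[0,1]^2$. Both $N^+(u)/m$ and $N^-(u)/m$ thus converge uniformly to $u-u^2/2$. As $q<1$, inequality (18) fails throughout this range with probability tending to one.

Second, let $A/m\le u\le\eta$. By (17), $N^+(u)\le(1+\eta)mu$, and at least $(1-2\eta)m$ pairs have $U_e>\eta$. Given $X$, the knockoffs of these pairs are i.i.d. The argument for (17) then gives $N^-(u)\ge(1-3\eta)mu$. Hence (18) fails throughout this range, outside an event whose limiting probability vanishes as $A\to\infty$.

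Third, let $u\le A/m$. The points $mU_e$ and $mU_e^\circ$ converge jointly to two independent unit-rate Poisson processes. With probability tending to one, no pair contributes a point in $[0,A]$ to both. In the merged limit process, the labels are independent and fair. The probability that (18) holds somewhere in this range therefore tends to
$$\Pr\big(1+j-H_j\le qH_j\text{ for some }j\le N_A\big),$$
where $N_A$ is an independent Poisson variable with mean $2A$.

Letting $A\to\infty$ gives $\operatorname{FDR}\to\varphi(q)$. ∎
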